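# Service Composition for Parallel Workflows: The Exact Limit of End-to-End Delay Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sequential network-cloud service composition under a fixed number $K$ of QoS constraints can be approximated to any accuracy. We determine what remains possible when the request is an arbitrary acyclic workflow. We consider $K\ge2$ delay-type metrics, which add along a path and combine by maximum at a join, and we assume that the weights of a component depend only on its own candidate service. Unless P = NP, a polynomial-time algorithm can meet the $K$ bounds of every feasible request within fixed rational factors $\gamma_1,\dots,\gamma_K\ge1$ if and only if $\sum_k1/\gamma_k\le1$. In particular, the optimal approximation ratio is exactly $K$. With at most $l\ge2$ candidates per component it is exactly $\min\{K,l\}$. The algorithms adapt classical rules, and our main contribution is the matching lower bound. It holds for workflows of constant depth with bounded integer weights, and it uses the recently proved hardness of $d$-to-1 games with perfect completeness.

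**Index Terms**—Service composition, quality of service (QoS), parallel workflow, multi-constrained optimization, hardness of approximation.

## 1 Introduction

A cloud application is assembled from computing, storage and network services, each offered by several providers. The user sees only the performance of the whole assembly. A service broker must therefore select the services jointly, usually under several end-to-end constraints.

Huang, Duan, Guo, Yan and Yu [1] formulated this task as a multi-constrained path problem. For $H$ components in sequence and $K$ metrics, they gave an approximation scheme with running time $O(m(H/\epsilon)^{K-1})$ on a service graph with $m$ links. They also gave rules for evaluating a parallel block whose services are already fixed. They left the selection of services for parallel tasks to future work.

A small example shows what parallelism changes. Suppose that latency is constrained under both daytime and nighttime load. Each of two components has two candidates, with latencies $(20,100)$ ms and $(100,20)$ ms. If the components run in sequence, opposite choices are best, since they give $(120,120)$ instead of $(40,200)$. If they run in parallel, opposite choices give $(100,100)$, the worse value under both loads. Components in sequence should thus disagree, and components in parallel should agree. In a general workflow, one component takes part in many relations of both kinds.

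A broker can ignore these relations and choose every candidate by a weighted sum of its metrics, as in Jaffe's routing rule [2]. This loses a factor of at most $K$. Approximation schemes remove that loss for sequential requests [1], [3]. The key question is how much of it can be removed for general workflows. We show that in the worst case none of it can.

Our contributions, for delay-type metrics and components with separately chosen candidates, are as follows.

- We extend the model of [1] to acyclic workflows and adapt two classical algorithms to it.
- We prove the main result, Theorem 3. For every fixed $K\ge2$ and $\epsilon\in(0,1)$, it is NP-hard to distinguish workflows in which all $K$ metrics can be kept at most $W$ from workflows in which every selection has end-to-end values satisfying $\sum_kW/w_k\le1+\epsilon$.
- Assuming P ≠ NP, we determine all constant guarantee vectors achievable in polynomial time, for every $K\ge2$ and every bound $l\ge2$ on the number of candidates. For example, an algorithm that always stays within 10 percent of one bound cannot promise a factor below 11 for another.

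The lower bound starts from the hardness of $d$-to-1 games with perfect completeness, proved in the 2026 preprints [6], [7]. Either preprint suffices.

Section 2 gives the model. Section 3 presents and analyzes the algorithms. Section 4 proves that they are optimal. Section 5 discusses related work, and Section 6 concludes.

## 2 Modeling QoS-Aware Workflow Composition

### 2.1 System Model

A *workflow* is a directed acyclic graph $G=(V,E)$ with an entrance $s$ and an exit $t$. Parallel arcs are allowed, and every node lies on an $s$–$t$ path. Each arc is a network or cloud *service component*. All components are executed. A component may start once all components entering its tail have finished.

Component $e$ has a nonempty set $\mathcal S_e$ of *candidates*. Candidate $j$ has nonnegative rational weights $w_1(j),\dots,w_K(j)$, such as its latencies under $K$ load scenarios. A *dummy* component has one candidate, with all weights zero.

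The set $\mathcal S_e$ is either listed explicitly or given as the set of entrance–exit paths of a service graph with additive link weights. With the second representation, a single component already expresses the sequential problem of [1] after its preprocessing step. The weights of a candidate do not depend on the choices made for other components.

### 2.2 Problem Formulation

**Definition 1 (Binding).** A *binding* $\sigma$ selects a candidate $\sigma(e)\in\mathcal S_e$ for every component. Its end-to-end weight in metric $k$ is
$$w_k(\sigma)=\max_{P}\sum_{e\in P}w_k(\sigma(e)),$$
where $P$ ranges over the $s$–$t$ paths.

On a parallel block, this is the delay rule of [1, Lemma 1].

**Problem 1 (Workflow QoS-aware Service Composition, WQSC).** Given a workflow and bounds $W_1,\dots,W_K>0$, find a binding that minimizes $\max_kw_k(\sigma)/W_k$. The minimum is denoted by $\eta^{opt}$. The request is *feasible* if $\eta^{opt}\le1$.

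**Definition 2 (Guarantee).** Let $\gamma_1,\dots,\gamma_K\ge1$ be rational constants. An algorithm has *guarantee* $\gamma$ if it always returns a binding with $w_k(\sigma)\le\gamma_k\,\eta^{opt}\,W_k$ for all $k$. Approximation ratio $\alpha$ means guarantee $(\alpha,\dots,\alpha)$.

Table 1 collects the main notation.

**TABLE 1. Notation**

| Symbol | Meaning |
|---|---|
| $K$ | number of metrics |
| $l$ | upper bound on the number of candidates of a component |
| $H$ | depth, the largest number of components on a path |
| $w_k(\sigma)$ | end-to-end weight of binding $\sigma$ in metric $k$ |
| $W_k$ | requested bound on metric $k$ |
| $\gamma_k$ | factor guaranteed for metric $k$ |

## 3 Approximation Algorithms for Workflow Composition

### 3.1 Algorithms

The Linear Combination Algorithm (LCA) applies the rule of [2] to each component separately.

**Algorithm 1. LCA**

1. Give each candidate $j$ the score $\sum_kw_k(j)/(\gamma_kW_k)$.
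2. For each component, select a candidate of least score.

LCA uses $O(K)$ arithmetic operations per listed candidate. Scores are additive, so a component given by a service graph needs one shortest path computation.

The Filtering and Rounding Algorithm (FRA) is meant for short explicit lists. It follows the threshold rounding used by Skutella [5].

**Algorithm 2. FRA**

1. Introduce a probability vector $(\lambda_{ej})_{j\in\mathcal S_e}$ for each component, and write $\bar w_k(e)=\sum_j\lambda_{ej}w_k(j)$.
2. Minimize $\eta$ subject to $T_k(s)=0$, $T_k(t)\le\eta W_k$ and $T_k(v)\ge T_k(u)+\bar w_k(e)$, for all $k$ and all arcs $e=(u,v)$.
3. For each $e$, select a candidate $j$ with $w_k(j)\le\gamma_k\bar w_k(e)$ for all $k$.

### 3.2 Analysis

**Theorem 1.** *Let $\sigma$ be the output of LCA. For every binding $\sigma^*$ and every $k$,*
$$\frac{w_k(\sigma)}{\gamma_kW_k}\le\sum_{i=1}^K\frac{w_i(\sigma^*)}{\gamma_iW_i}.\tag{1}$$
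*In particular, LCA has guarantee $\gamma$ whenever $\sum_k1/\gamma_k\le1$.*

*Proof.* Let $P$ be a path attaining $w_k(\sigma)$. The left side of (1) is at most the total score of $\sigma$ on $P$. This is at most the total score of $\sigma^*$ on $P$, which is at most the right side. For an optimal $\sigma^*$, the right side is at most $\eta^{opt}\sum_i1/\gamma_i$. □

**Theorem 2.** *Suppose that each component has at most $l$ listed candidates and that*
$$\sum_{k\in I}\frac1{\gamma_k}\le1\quad\text{for every }I\subseteq\{1,\dots,K\}\text{ with }|I|\le l.\tag{2}$$
*Then FRA runs in polynomial time and has guarantee $\gamma$.*

*Proof.* The linear program has polynomial size. An optimal binding gives a solution of value $\eta^{opt}$, so the program's optimum is at most $\eta^{opt}$.

Fix $e$. Say that a candidate $j$ with $\lambda_{ej}>0$ *violates* metric $k$ if $w_k(j)>\gamma_k\bar w_k(e)$. The candidates that violate $k$ have total probability strictly below $1/\gamma_k$.

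Suppose that every candidate of positive probability violates some metric, and choose one such metric for each. The chosen metrics form a set $I$ with $|I|\le l$ and $1<\sum_{k\in I}1/\gamma_k$, contrary to (2). Hence Step 3 succeeds. Summing its inequality along any path proves the guarantee. □

**Remark 1.** Standard rounding does much better on workflows of bounded treewidth, which include all nestings of sequence and parallel blocks. Take a feasible request with explicit lists, and round weights down to multiples of $\epsilon W_k/H$. In these units, seek a time vector in $\{0,\dots,\lfloor H/\epsilon\rfloor\}^K$ for each node, such that the difference along each arc dominates some rounded candidate. For fixed $K$ and treewidth, dynamic programming solves these binary constraints in time polynomial in the input size and $1/\epsilon$. The resulting binding satisfies $w_k\le(1+\epsilon)W_k$. The hardness below therefore comes from dependencies that cross between branches.

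## 4 Performance Limits

**Theorem 3 (Main theorem).** *Fix $K\ge2$ and $\epsilon\in(0,1)$. Given a workflow and a number $W$, it is NP-hard to distinguish the following cases.*

- *Yes: some binding satisfies $w_k(\sigma)\le W$ for all $k$.*
- *No: every binding has positive end-to-end weights and satisfies $\displaystyle\sum_{k=1}^K\frac{W}{w_k(\sigma)}\le1+\epsilon$.*

*This holds with at most $K$ listed candidates per component and with integer weights. The weights and the depth are bounded by constants depending only on $K$ and $\epsilon$.*

The proof has two parts. We first show that it is hard to distinguish digraphs carrying an almost consistent counter from digraphs of large chromatic number. We then build a workflow from such a digraph. A counter lets successive components take turns loading the $K$ metrics. A large chromatic number forces two branches to keep identical schedules, which prevents this sharing.

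### 4.1 Tools

We use three known results.

A *$d$-to-1 game* has left vertices $v$, right vertices $u$, finite label sets $\Sigma_v,\Sigma_u$, and a probability distribution on constraints. A constraint from $v$ to $u$ is a map $\pi:\Sigma_v\to\Sigma_u$ under which each label has at most $d$ preimages. A labeling satisfies it if $\pi$ sends the label of $v$ to the label of $u$. The *value* of the game is the largest probability of satisfaction over all labelings.

**Fact 1 ([6] with $d=4$; [7] with $d=2$).** *There is an integer $d\ge2$ with the following property. For every $\delta>0$ there is $R$ such that, for $d$-to-1 games with label sets of size at most $R$, it is NP-hard to distinguish value $1$ from value at most $\delta$.*

We fix this $d$. Let $\Omega$ be a finite set with the uniform measure, and let $f=\sum_{S\subseteq I}f_S$ be the orthogonal (Efron–Stein) decomposition of $f:\Omega^I\to[0,1]$. Define
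$$\mathrm{Inf}_i^{\le m}(f)=\sum_{S\ni i,\ |S|\le m}\|f_S\|_2^2 .$$
These influences sum to at most $m$. They do not change when a permutation of $\Omega$ is applied to each coordinate. If $\Omega$ is an abelian group, then $f_S$ consists of the Fourier terms whose characters are nontrivial exactly on $S$.

**Fact 2 (Dinur, Mossel and Regev [8]).** *Let $M$ be a symmetric, irreducible and aperiodic Markov matrix on $\Omega$, and let $\mu>0$. There are $\tau>0$ and an integer $m$, independent of $I$, with the following property. If $f,f':\Omega^I\to[0,1]$ have means at least $\mu$ and $\langle f,M^{\otimes I}f'\rangle=0$, then some $i\in I$ satisfies both $\mathrm{Inf}_i^{\le m}(f)\ge\tau$ and $\mathrm{Inf}_i^{\le m}(f')\ge\tau$.*

For $A\subseteq\mathbb Z_q$, let $hA$ denote the set of sums of $h$ elements of $A$, with repetition allowed.

**Fact 3 (Haight [9]).** *For all positive integers $h$ and $h'$ there are $q$ and $A\subseteq\mathbb Z_q$ such that $A-A=\mathbb Z_q$ and $hA$ omits $h'$ consecutive residues.*

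The next consequence is essentially the construction of Anbalagan et al. [10].

**Lemma 1.** *For all positive integers $N$ and $D$ there are $q$ and $B\subseteq\mathbb Z_q$ such that:*

*(a) $B$ contains a translate of every subset of $\mathbb Z_q$ with at most $D$ elements;*

*(b) $0\notin iB$ for $1\le i\le N$.*

*Proof.* Apply Fact 3 with $h=h'=D\cdot N!$. One of the omitted residues has the form $hg_0$ for an integer $g_0$. Replacing $A$ by $A-g_0$, we may assume that $0\notin hA$. Put $B=DA$.

If $i\le N$ elements of $B$ had sum zero, repeating them $N!/i$ times would give $0\in hA$. This proves (b).

For (a), we show by induction that $jA$ contains a translate of every set with at most $j$ elements. The case $j=1$ is clear. Suppose that $g+Y\subseteq jA$, and let $y$ be any residue. Choose $b\in jA$ and write $g+y-b=a-a'$ with $a,a'\in A$. Then $g+a'+y=b+a$, so $(g+a')+(Y\cup\{y\})\subseteq(j+1)A$. □

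### 4.2 Hardness of Finding a Clock

All walks below are directed. A digraph is *$c$-colorable* if its vertices can be given $c$ colors so that the ends of every arc differ. A digraph with a loop is not colorable.

A map on the vertices is *$N$-separating* if it takes different values at the two ends of every walk with between $1$ and $N$ arcs.

**Lemma 2.** *For every $N$ there is $q$ such that, for every $c$, it is NP-hard to distinguish digraphs with an $N$-separating map to $\mathbb Z_q$ from digraphs that are not $c$-colorable.*

*Proof.* Take $q$ and $B$ from Lemma 1 with $D=3d^2$. We reduce from Fact 1, with $\delta$ chosen at the end.

The digraph has a vertex $(v,z)$ for each left vertex $v$ and each $z\in\mathbb Z_q^{\Sigma_v}$. Consider any ordered pair of constraints, $\pi$ from $v$ to $u$ and $\pi'$ from $v'$ to the same $u$. The two may coincide. Add the arc $(v,z)\to(v',z')$ whenever
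$$z'(a')-z(a)\in B\quad\text{for all }a,a'\text{ with }\pi(a)=\pi'(a').\tag{3}$$
The label sets have constant size, so the construction takes polynomial time.

*Completeness.* Let $(a_v)$ be the left labels of a labeling that satisfies all constraints. Define $\psi(v,z)=z(a_v)$. Along each arc, $\psi$ increases by an element of $B$. By Lemma 1(b), $\psi$ is $N$-separating.

*Soundness.* Let $\Omega=\mathbb Z_q^d$, and let $M$ be the Markov matrix that adds a uniformly random vector from $\{-1,0,1\}^d$. It is symmetric, irreducible and aperiodic. Take $\tau$ and $m$ from Fact 2 with $\mu=1/c$.

For each $\xi\in\Omega$, Lemma 1(a) gives $g(\xi)\in\mathbb Z_q$ with
$$g(\xi)+\xi_{\alpha'}-\xi_\alpha+\beta\in B\qquad\text{for all }\alpha,\alpha'\in\{1,\dots,d\},\ \beta\in\{-1,0,1\}.\tag{4}$$
Condition (4) involves only differences of coordinates of $\xi$. We may therefore choose $g$ constant on each coset of the subgroup generated by $\mathbf 1=(1,\dots,1)$. The map $\theta(\xi)=\xi+g(\xi)\mathbf 1$ translates each such coset within itself, so it is a permutation of $\Omega$. We apply $\theta$ coordinatewise to powers of $\Omega$.

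Suppose that the digraph is $c$-colored. For each $v$, let $\kappa(v)$ be a most frequent color among the vertices $(v,z)$. Let $f_v:\mathbb Z_q^{\Sigma_v}\to\{0,1\}$ be the indicator of that color. Its mean is at least $1/c$. Define
$$\mathcal L(v)=\{a\in\Sigma_v:\mathrm{Inf}_a^{\le dm}(f_v)\ge\tau/d\}.$$
Then $|\mathcal L(v)|\le\Lambda:=d^2m/\tau$.

For each constraint $\pi$ from $v$ to $u$, fix an injection $\iota_\pi:\Sigma_v\to\Sigma_u\times\{1,\dots,d\}$ whose first coordinate is $\pi$. View $\omega\in\Omega^{\Sigma_u}$ as a function on $\Sigma_u\times\{1,\dots,d\}$, and put $F_\pi(\omega)=f_v(\omega\circ\iota_\pi)$. This function has the same mean as $f_v$. A character that is nontrivial on at most $m$ blocks of size $d$ is nontrivial on at most $dm$ coordinates. Hence
$$\mathrm{Inf}_i^{\le m}(F_\pi)\le\sum_{a\in\pi^{-1}(i)}\mathrm{Inf}_a^{\le dm}(f_v).\tag{5}$$

Now let $\pi,\pi'$ be constraints from $v,v'$ to the same $u$, with $\kappa(v)=\kappa(v')$. Suppose that all entries of $\omega-\omega'$ lie in $\{-1,0,1\}$. By (4), the vectors $z=\omega\circ\iota_\pi$ and $z'=\theta(\omega')\circ\iota_{\pi'}$ satisfy (3). The vertices $(v,z)$ and $(v',z')$ are thus joined by an arc, and cannot both have color $\kappa(v)$. It follows that
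$$\langle F_\pi,\;M^{\otimes\Sigma_u}(F_{\pi'}\circ\theta)\rangle=0 .$$
Composition with $\theta$ preserves means and influences. By Fact 2, some $i\in\Sigma_u$ satisfies $\mathrm{Inf}_i^{\le m}\ge\tau$ for both $F_\pi$ and $F_{\pi'}$. By (5),
$$\pi(\mathcal L(v))\cap\pi'(\mathcal L(v'))\ne\emptyset.\tag{6}$$

Label the game by independent random choices. Each $v$ takes a uniform label from $\mathcal L(v)$. Each $u$ draws a constraint $\pi'$ conditioned on ending at $u$, say from $v'$, and takes the image under $\pi'$ of a uniform label from $\mathcal L(v')$. Arbitrary labels are used when a choice is undefined.

Two independent constraints ending at $u$ satisfy $\kappa(v)=\kappa(v')$ with probability at least $1/c$. By (6), the game therefore has value at least $1/(c\Lambda^2)$. This number does not depend on $R$. Choosing $\delta<1/(c\Lambda^2)$ completes the proof. □

**Definition 3 (Clock).** An *$N$-clock* of a digraph $X$ is a map $\varphi:V(X)\to\mathbb Z$ such that, on every walk with at most $N$ arcs, all steps $x\to x'$ except at most one satisfy $\varphi(x')=\varphi(x)+1$.

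**Lemma 3.** *For all $N\ge2$ and $c\ge4$, it is NP-hard to distinguish nonempty digraphs that have an $N$-clock from digraphs that are not $c$-colorable.*

*Proof.* Take $q$ from Lemma 2 and put $\rho=(q+1)N$. Obtain $c'$ from $c$ by applying the map $x\mapsto2^x$ exactly $2\rho$ times. Let $X_1$ be an instance of Lemma 2 for $c'$ colors.

For $j\ge1$, let the vertices of $X_j$ be the walks of $X_1$ with $j$ vertices. Each walk with $j+1$ vertices gives an arc from its first $j$ vertices to its last $j$ vertices. We output $X=X_{2\rho+1}$, with an isolated vertex added to make it nonempty. Its size is polynomial because $\rho$ is constant.

*Soundness.* We use the arc-coloring argument of [11]. Given a $b$-coloring of $X_{j+1}$, color each vertex $x$ of $X_j$ by the set of colors of the walks with $j+1$ vertices that begin with $x$.

Let an arc $x\to x'$ of $X_j$ come from the walk $z$. The color of $z$ belongs to the set of $x$. It does not belong to the set of $x'$, because $z$ has an arc in $X_{j+1}$ to every walk that begins with $x'$. Thus $X_j$ is $2^b$-colorable. Consequently, if $X$ is $c$-colorable, then $X_1$ is $c'$-colorable.

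*Completeness.* Let $\psi$ be an $N$-separating map of $X_1$, with values written as $0,\dots,q-1$. Given a walk of $X_1$, mark some of its positions in rounds $0,\dots,q-1$. In round $i$, mark each position of value $i$ that has no previously marked position within distance $N$. Positions of equal value are more than $N$ apart. Therefore:

1. Distinct marked positions are more than $N$ apart.
2. Every position is within distance $N$ of a marked position.
3. By induction on $i$, whether a position of value $i$ is marked depends only on the part of the walk within distance $iN$ of it.

Index the positions of a vertex $x$ of $X_{2\rho+1}$ by $-\rho,\dots,\rho$, and run this procedure on $x$. Property 2, applied at position $-N$, gives a mark in $[-2N,0]$. Let $\varphi(x)$ be the distance from $0$ to the last mark in that interval. The isolated vertex receives any value.

A walk $x_0,\dots,x_b$ of $X$ with $1\le b\le N$ corresponds to a walk of $X_1$ with positions $-\rho,\dots,\rho+b$. Run the procedure on this longer walk. Since $\rho=2N+(q-1)N$, Property 3 shows that its marks in $[j-2N,j]$ agree with those computed inside $x_j$.

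Hence $\varphi(x_j)$ is the distance from $j$ to the last mark at or before $j$ in the longer walk. So $\varphi(x_j)=\varphi(x_{j-1})+1$ unless position $j$ is marked. By Property 1, at most one of the positions $1,\dots,b$ is marked. □

### 4.3 Construction of the Workflow

Choose an integer $n\ge2$ with $(1+1/n)(1+2K/n)\le1+\epsilon$. Let
$$\mathcal Y=\Big\{y\in\tfrac1n\mathbb Z_{\ge0}^K:\ \sum_ky_k=1\Big\},\qquad J=|\mathcal Y|.$$
Define the constants
$$r=J^2n^2,\qquad N=2n^2r,\qquad L_i=n!\,N^i\quad(0\le i\le r),$$
$$W=(1+1/n)L_r,\qquad c=(nL_r+1)^{K(N+1)}.$$
Let $y^{(1)},\dots,y^{(r)}$ list $\mathcal Y$ cyclically, so that any $J$ consecutive terms contain all of $\mathcal Y$.

Let $X$ be an instance of Lemma 3 with these values of $N$ and $c$. We define workflows $G_0,\dots,G_r$. The workflow $G_0$ is one component with the single candidate $(L_0,\dots,L_0)$.

For $i\ge1$, write $y=y^{(i)}$. The workflow $G_i$ has an entrance, an exit, and nodes $(x,p)$ for $x\in V(X)$ and $0\le p\le N$. They are connected as follows.

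- For each $x$, dummy components join the entrance to $(x,0)$ and join $(x,N)$ to the exit.
- For each $x$ and $p<N$, a new copy of $G_{i-1}$ has entrance $(x,p)$ and exit $(x,p+1)$.
- For each arc $x\to x'$ of $X$ and $p<N$, a *switch* component joins $(x,p)$ to $(x',p+1)$. It has one candidate for each $k$ with $y_k>0$. Candidate $k$ has weight $L_{i-1}/y_k$ in metric $k$ and weight zero in all other metrics.

The reduction outputs $G_r$ and $W$. Since $r$ and $N$ are constants, $G_r$ has polynomial size and constant depth. All weights are integers because $ny_k$ divides $n!$ whenever $y_k>0$.

Apart from its first and last dummy components, an entrance–exit path of $G_i$ consists of $N$ steps. Each step is a switch or a passage through a copy of $G_{i-1}$. A switch weighs at most $nL_{i-1}$. By induction, under every binding,
$$\text{each path of }G_i\text{ weighs at most }nL_i\text{ in each metric.}\tag{7}$$

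### 4.4 Analysis of the Construction

**Lemma 4.** *If $X$ has an $N$-clock, then $G_r$ has a binding with $w_k\le W$ for all $k$.*

*Proof.* Let $\varphi$ be the clock. We show by induction that $G_i$ has a binding whose end-to-end weights are all at most
$$Y_i=L_i(1+2ni/N).$$
This holds for $i=0$. For $i\ge1$, use the inductive binding in every copy of $G_{i-1}$, and write $y=y^{(i)}$.

Choose a sequence $(k_j)_{j\in\mathbb Z}$ of period $n$ in which each metric $k$ occurs $ny_k$ times per period. Bind every switch leaving a node $(x,p)$ to candidate $k_{\varphi(x)}$.

Any $b$ consecutive terms of the sequence contain $k$ at most $(b+n)y_k$ times. The corresponding candidates therefore have total weight at most $(b+n)L_{i-1}$ in each metric.

Consider a path that uses $b$ of the switches added at level $i$. These switches follow a walk of $X$ with $b\le N$ arcs. The clock values at their tails form at most two runs of consecutive integers. Hence the switches contribute at most $(b+2n)L_{i-1}$ to each metric. The whole path weighs at most
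$$(N-b)Y_{i-1}+(b+2n)L_{i-1}\le NY_{i-1}+2nL_{i-1}=Y_i .$$
Finally, $Y_r=(1+1/n)L_r=W$. □

For the next two lemmas, assume that $X$ is not $c$-colorable, and fix any binding $\sigma$ of $G_r$. Let $T_k(v)$ be the largest weight in metric $k$ of a path from the entrance of $G_r$ to $v$. By (7), $T_k(v)\in\{0,\dots,nL_r\}$.

For a copy $C$ of $G_i$ inside $G_r$, with entrance $s_C$ and exit $t_C$, define its *stretch* in metric $k$ by
$$Z_k(C)=\frac{T_k(t_C)-T_k(s_C)}{L_i}.$$
The copy contains a path through $N^i$ copies of $G_0$, so $Z_k(C)\ge1$.

**Lemma 5.** *Every copy $C$ of $G_i$ with $i\ge1$ contains copies $C_0,\dots,C_{N-1}$ of $G_{i-1}$ such that:*

*(a) $\frac1N\sum_pZ_k(C_p)\le Z_k(C)$ for every $k$;*

*(b) for every $p$ there is $k$ with $y^{(i)}_k>0$ and $1/Z_k(C_p)\le y^{(i)}_k$.*

*Proof.* Color each $x\in V(X)$ by the array of all values $T_k(x,p)$ inside $C$, for $1\le k\le K$ and $0\le p\le N$. There are at most $c$ such arrays. Some arc $x\to x'$ therefore has the same array at both ends.

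Let $C_p$ be the copy between $(x,p)$ and $(x,p+1)$. Its time differences telescope:
$$\sum_p\big(T_k(x,p+1)-T_k(x,p)\big)=T_k(x,N)-T_k(x,0)\le T_k(t_C)-T_k(s_C).$$
Dividing by $L_i=NL_{i-1}$ gives (a).

If the switch from $(x,p)$ to $(x',p+1)$ is bound to candidate $k$, then
$$T_k(x,p+1)=T_k(x',p+1)\ge T_k(x,p)+L_{i-1}/y^{(i)}_k .$$
This gives (b). □

Lemma 5 imposes the condition for only one vector of $\mathcal Y$ at each level. We next find $J$ consecutive levels over which the reciprocal stretches change very little on average. There, all the conditions apply to nearly the same vector.

**Lemma 6.** *The binding $\sigma$ satisfies $\sum_kL_r/w_k(\sigma)\le1+2K/n$.*

*Proof.* Let $C^{(0)}=G_r$. For $j=1,\dots,r$, choose $C^{(j)}$ uniformly among the $N$ copies that Lemma 5 provides inside $C^{(j-1)}$. Put
$$U_k^{(j)}=1/Z_k(C^{(j)})\in(0,1],\qquad D_k^{(j)}=U_k^{(j)}-U_k^{(j-1)}.$$
Thus $U_k^{(0)}=L_r/w_k(\sigma)$. The function $1/z$ is convex and decreasing, so Lemma 5(a) gives
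$$\mathbb E\big[D_k^{(j)}\mid C^{(0)},\dots,C^{(j-1)}\big]\ge0.\tag{8}$$
Consequently,
$$\mathbb E\big[(U_k^{(j)})^2-(U_k^{(j-1)})^2\big]=\mathbb E\big[(D_k^{(j)})^2\big]+2\,\mathbb E\big[U_k^{(j-1)}D_k^{(j)}\big]\ge\mathbb E\big[(D_k^{(j)})^2\big].$$
Summing over $j$ and $k$ yields $\sum_{k,j}\mathbb E[(D_k^{(j)})^2]\le K$.

Split $1,\dots,r$ into $Jn^2$ blocks of $J$ consecutive indices. Some block $\{j_0+1,\dots,j_0+J\}$ contributes at most $K/(Jn^2)$ to this sum. Let $\Delta_k$ be the sum of $|D_k^{(j)}|$ over that block. The Cauchy–Schwarz inequality gives
$$\mathbb E\sum_k\Delta_k\le\sqrt{KJ\cdot\frac{K}{Jn^2}}=\frac Kn.\tag{9}$$

Fix an outcome of the random choices and set $u_k=U_k^{(j_0)}-\Delta_k$. Then $u_k\le U_k^{(j)}$ throughout the block. The block passes through $J$ consecutive levels, which use every vector of $\mathcal Y$. By Lemma 5(b),
$$\text{for every }y\in\mathcal Y\text{ there is }k\text{ with }y_k>0\text{ and }u_k\le y_k.\tag{10}$$

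We claim that $\sum_ku_k\le1+K/n$. Otherwise, the integers $b_k=\max\{0,\lceil nu_k\rceil-1\}$ satisfy $\sum_kb_k\ge n\sum_ku_k-K>n$. Choose integers $0\le n_k\le b_k$ with sum $n$, and let $y_k=n_k/n$. Then $y\in\mathcal Y$, and $y_k<u_k$ whenever $y_k>0$. This contradicts (10).

Combining the claim with (8) and (9), we obtain
$$\sum_kU_k^{(0)}\le\mathbb E\sum_kU_k^{(j_0)}=\mathbb E\sum_k(u_k+\Delta_k)\le1+\frac{2K}n.\qquad\square$$

*Proof of Theorem 3.* Apply the construction to the instances of Lemma 3. If $X$ has an $N$-clock, Lemma 4 gives the Yes case. If $X$ is not $c$-colorable, then every binding has $w_k(\sigma)\ge L_r>0$, and Lemma 6 gives
$$\sum_k\frac W{w_k(\sigma)}\le\Big(1+\frac1n\Big)\Big(1+\frac{2K}n\Big)\le1+\epsilon.$$
The restrictions on candidates, weights and depth follow from Section 4.3. □

### 4.5 Resulting Thresholds

We write $l=\infty$ when the candidate sets are unrestricted.

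**Theorem 4.** *Assume P ≠ NP. Fix $K\ge2$, $l\in\{2,3,\dots,\infty\}$ and rational $\gamma_1,\dots,\gamma_K\ge1$. WQSC with at most $l$ candidates per component has a polynomial-time algorithm with guarantee $\gamma$ if and only if (2) holds. If (2) fails, it is NP-hard even to find a binding with $w_k\le\gamma_kW_k$ for all $k$ when the request is promised to be feasible.*

*Proof.* Suppose that (2) holds. If $l\ge K$, use Theorem 1. If $l<K$, list the candidates and use Theorem 2.

Suppose instead that a set $I$ with $|I|\le l$ satisfies $\sum_{k\in I}1/\gamma_k>1+\epsilon$ for some $\epsilon\in(0,1)$. Since every $\gamma_k\ge1$, we have $|I|\ge2$. Apply Theorem 3 to the metrics in $I$, give all other metrics weight zero, and set every $W_k=W$. Each component has at most $|I|\le l$ candidates.

In the Yes case the request is feasible, so the algorithm returns a binding with $\sum_{k\in I}W/w_k>1+\epsilon$. In the No case no such binding exists. Evaluating the output therefore distinguishes the two cases. □

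Theorem 4 shows that the optimal approximation ratio is exactly $\min\{K,l\}$. It also shows that meeting one bound exactly rules out every constant guarantee for a second metric, even with two candidates per component.

The threshold $K$ does not depend on measuring a binding by its worst metric.

**Corollary 1.** *Fix $K\ge2$ and a norm on $\mathbb R^K$ that is invariant under permutations of coordinates and monotone on nonnegative vectors. Consider minimizing the norm of $(w_k(\sigma)/W_k)_k$ with unrestricted candidate sets. LCA achieves ratio $K$, and every smaller constant ratio is NP-hard.*

*Proof.* Averaging over permutations gives $\|z\|\ge\frac1K(\sum_kz_k)\|\mathbf 1\|$ for $z\ge0$.

Run LCA with all $\gamma_k=K$. Let $z$ be its normalized weight vector and $z^*$ an optimal one. By (1), $z_k\le\sum_iz_i^*$ for all $k$. Hence $\|z\|\le(\sum_iz_i^*)\|\mathbf 1\|\le K\|z^*\|$.

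For hardness, take the instances of Theorem 3 with all $W_k=W$. In the Yes case, the optimum is at most $\|\mathbf 1\|$. In the No case, Cauchy–Schwarz gives $\sum_kz_k\ge K^2/(1+\epsilon)$ for every binding. The optimum is then at least $K\|\mathbf 1\|/(1+\epsilon)$. □

For example, the mean response time over $K$ equally likely load scenarios can be minimized exactly for a sequential request, by a shortest path computation. For general workflows its approximation threshold is $K$.

**Remark 2.** Theorem 3 also applies to any richer model that contains its instances. Examples are models with conditional branches, loops, prices, or weights that depend on neighboring choices. The matching upper bounds are claimed only for the model of Section 2.

Suppose that one price metric $w_0$, summed over all components, is added to $K\ge2$ delay-type metrics with explicit lists of unrestricted length. FRA with the extra constraint $\sum_e\bar w_0(e)\le\eta W_0$ has ratio $K+1$, by the proof of Theorem 2. Unless P = NP, the threshold then lies between $K$ and $K+1$. We do not determine it.

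## 5 Related Work

QoS-aware selection for composite services has been treated by integer programming [15] and by heuristics based on knapsack and path models [16]. For sequential requests, provable guarantees come from multi-constrained routing. Jaffe [2] analyzed linear combinations of metrics. Xue et al. [3] gave a $K$-approximation and approximation schemes for $K$ additive constraints. Huang et al. [1] brought this approach to network-cloud composition. Ashvinkumar [4] recently obtained near-linear time for a fixed number of constraints, fixed accuracy and polynomially bounded weights. All these routing results select one path. In WQSC, every path is constrained at once. Theorem 4 shows that the approximation schemes cannot be extended to this setting unless P = NP.

The closest scheduling problem is the discrete time-cost tradeoff problem, which has one critical-path metric and one summed cost. It is strongly NP-hard [17], and Skutella [5] gave bicriteria algorithms for it. Under the Unique Games Conjecture, Svensson [18] excluded constant ratios for its deadline version. Daboul, Held and Vygen [19] studied instances of bounded depth. The lower bounds of [18] and [19] concern cost under an exact deadline, and their reductions can pay for a small fraction of violated constraints. WQSC has no cost to absorb such errors, since one bad path determines the result. This is why our reduction starts from perfect completeness. We know of no earlier tight bound for several critical-path metrics.

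Several ingredients come from the study of graph coloring. Khot [20] introduced the $d$-to-1 conjectures. Lemma 2 follows the reduction and decoding of Dinur, Mossel and Regev [8]. We add Haight's sets and the permutation $\theta$, so that the target digraph has no short directed cycles. Anbalagan et al. [10] had used Haight's theorem to construct digraphs of large girth in which every small set has a common in-neighbor. The walk digraphs of Lemma 3 go back to Harner and Entringer [11], and were used for coloring hardness by Krokhin, Opršal, Wrochna and Živný [14] and by Guruswami and Sandeep [13]. The marking procedure is a standard ruling-set construction in the spirit of Cole and Vishkin [12]. The search for levels with little change in Lemma 6 is related to coarse differentiation [21]. Our contribution is the reduction from clocks to workflows and the exact guarantee region that follows from it.

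## 6 Conclusions

We have determined the constant end-to-end guarantees achievable in polynomial time for acyclic workflows with $K\ge2$ delay-type metrics and separately chosen candidates. Unless P = NP, they are exactly the vectors with $\sum_k1/\gamma_k\le1$. With at most $l\ge2$ candidates per component, the same inequality is required for every set of at most $l$ metrics. For unrestricted candidate sets, choosing each service by a weighted sum of its metrics is therefore optimal in the worst case.

The constants in the reduction are very large, so better ratios may be possible at small depth. The exact min–max threshold in the presence of a summed price is also not settled here.
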